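# Bilinear Systems with Quadratic Outputs: A Short Proof of the $\mathcal H_2$ Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faßbender, Gugercin and Peters recently derived first-order necessary conditions for $\mathcal H_2$ optimal model reduction of bilinear systems with quadratic outputs (BQO systems). We give a shorter, self-contained proof. The five conditions say that the full and the reduced system give the same gradient of the $\mathcal H_2$ inner product. This gradient comes from differentiating one Sylvester equation once, without Lagrange multipliers. We assume that the full system and all reduced systems near the minimizer have stable state matrices and finite reachability Gramians, and that the matrix equations are uniquely solvable. These assumptions follow from the norm bounds used in the original work. For stable systems with finite reachability Gramians, we also obtain the $\mathcal H_2$ output bound, with a sharper input factor, directly from the Cauchy–Schwarz inequality.

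**Key words.** $\mathcal H_2$ model order reduction, bilinear systems, quadratic outputs, optimality conditions, Sylvester equations

**MSC codes.** 93A15, 93C10, 15A24

## 1. Introduction

A bilinear system with quadratic outputs has the state-space form

$$
\begin{aligned}
\dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
y(t)&=Cx(t)+\big[x(t)^TM_jx(t)\big]_{j=1}^p,
\end{aligned}\tag{1.1}
$$

where $A,N_k,M_j\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and each $M_j$ is symmetric. We write $\mathcal S=(A,B,C,(N_k),(M_j))$. The class contains the bilinear systems ($M_j=0$) and the linear quadratic output (LQO) systems ($N_k=0$).

In $\mathcal H_2$ optimal model reduction, one looks for a system $\widehat{\mathcal S}=(\widehat A,\widehat B,\widehat C,(\widehat N_k),(\widehat M_j))$ of the same form and of a given order $r$ that locally minimizes $\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}$. Gramian-based necessary conditions were found by Wilson [13] for linear systems, by Zhang and Lam [14] for bilinear systems, and by Reiter et al. [11] for LQO systems.

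Faßbender, Gugercin and Peters [3, Theorem 5.1] extended these conditions to BQO systems. They minimize a trace expression subject to a Lyapunov and a Sylvester equation, introduce two matrix multipliers, and compute seven partial gradients of the Lagrange function. Their sequel [4] applies the same method to truncated Volterra series. Multipliers can be avoided by differentiating both matrix equations and pairing them with their adjoints; see [12] for linear systems and [10, Theorem 2.4] for stochastic and bilinear ones.

Here we differentiate the inner product $\langle\mathcal S,\widehat{\mathcal S}\rangle_{\mathcal H_2}$ in its second argument only. This involves just the Sylvester equation, which is affine in the reduced matrices. The Lyapunov equation, which is quadratic in $\widehat B$ and $\widehat N_k$, needs no computation of its own. By symmetry, its contribution is the special case $\mathcal S=\widehat{\mathcal S}$.

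The ingredients have precedents. The underlying principle is that an optimal error is orthogonal to all variations of the reduced model. For linear systems, this goes back to Meier and Luenberger [6]; see also [5, 7]. Benner and Breiten [1] use a related symmetry to differentiate Kronecker product formulas for bilinear systems. Pairing with an adjoint equation is the standard device of [10, 12, 13].

This paper contains:

- a short proof of the optimality conditions [3, Theorem 5.1], starting from the definition of the norm (Theorem 5.2);
- a short proof of the output bounds [3, Theorem 4.7 and Corollary 4.8], with a sharper input factor (Theorem 4.2).

Both results require stable state matrices and finite reachability Gramians. The first requires this of all reduced systems near the minimizer, together with unique solvability of the matrix equations. Proposition 3.3 shows that the setting of [3] satisfies these requirements. No result of [2, 3, 4] is used.

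Section 2 fixes the notation, and Section 3 derives the Sylvester equation. Section 4 treats the inner product and the output bound. Section 5 proves the optimality conditions and does not depend on the output bound.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\langle U,V\rangle_F=\operatorname{tr}(UV^T)$ for the Frobenius inner product. The $k$th column of $B$ is $b_k$. A matrix is *stable* if its eigenvalues have negative real parts. Hats mark the quantities that belong to $\widehat{\mathcal S}$.

The tuples $(A,B,C,(N_k),(M_j))$ of a fixed order, with symmetric $M_j$, form a Euclidean space under the sum of the Frobenius inner products of their components. Neighborhoods and gradients refer to this space.

For a pair $(\mathcal S,\widehat{\mathcal S})$, the Sylvester operator on $\mathbb R^{n\times r}$ and its adjoint are

$$
\mathcal L(Z)=AZ+Z\widehat A^T+\sum_kN_kZ\widehat N_k^T,\qquad
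\mathcal L^*(Z)=A^TZ+Z\widehat A+\sum_kN_k^TZ\widehat N_k .
$$

An equation $\mathcal L(Z)=E$ or $\mathcal L^*(Z)=E$ has a unique solution exactly when $\mathcal L$ is invertible.

## 3. Gramians and the generalized Sylvester equation

We collect all Volterra kernels of the state in one function. Let $\Omega$ be the set of words $\omega=((t_1,k_1),\dots,(t_i,k_i))$ of length $i\ge1$, with $t_l\ge0$ and $k_l\in\{1,\dots,m\}$. Integration over $\Omega$ means integration over the $t_l$ and summation over $i$ and the $k_l$. Set

$$
K(\omega)=e^{At_i}N_{k_i}\cdots e^{At_2}N_{k_2}\,e^{At_1}b_{k_1}\in\mathbb R^n .
$$

These vectors are the columns of the matrices $\bar P_i(t_1,\dots,t_i)$ in [3, (3.1)]. The reachability Gramian of [2, 3] is therefore $P=\int_\Omega KK^T$.

**Definition 3.1.** The system $\mathcal S$ is *admissible* if $A$ is stable and $P$ exists, that is, $\int_\Omega\|K\|^2<\infty$.

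**Lemma 3.2.** *If $\mathcal S$ and $\widehat{\mathcal S}$ are admissible, then $X=\int_\Omega K\widehat K^T$ satisfies*

$$
AX+X\widehat A^T+\sum_kN_kX\widehat N_k^T+B\widehat B^T=0. \tag{3.1}
$$

*Proof.* The integral converges absolutely by the Cauchy–Schwarz inequality. Splitting off the last letter of each word gives

$$
X=\int_0^\infty e^{At}Re^{\widehat A^Tt}\,dt,\qquad R=B\widehat B^T+\sum_kN_kX\widehat N_k^T .
$$

Hence $AX+X\widehat A^T=\int_0^\infty\frac{d}{dt}\big(e^{At}Re^{\widehat A^Tt}\big)\,dt=-R$. ∎

For the pair $(\widehat{\mathcal S},\widehat{\mathcal S})$, equation (3.1) reads

$$
\widehat A\widehat P+\widehat P\widehat A^T+\sum_k\widehat N_k\widehat P\widehat N_k^T+\widehat B\widehat B^T=0. \tag{3.2}
$$

The proof of the optimality conditions in [3] starts from [3, Corollary 4.4]. The hypotheses of that result include, for each of the two systems, the existence of $\alpha,\beta>0$ with

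$$
\|e^{At}\|\le\beta e^{-\alpha t}\quad(t\ge0),\qquad \|\mathcal N_T\|^2<2\alpha/\beta^2, \tag{3.3}
$$

where $\mathcal N_T=[N_1^T\ \cdots\ N_m^T]$. The next proposition serves only to show that our assumptions cover this setting.

**Proposition 3.3.** *The systems of a given order that satisfy (3.3) form an open set of admissible systems. For any two systems satisfying (3.3), the operator $\mathcal L$ is invertible.*

*Proof.* We have $\sum_k\|N_kv\|^2\le\|\mathcal N_T\|^2\|v\|^2$. Thus, passing from words of length $i$ to words of length $i+1$ multiplies the integral of $\|K\|^2$ by at most $\beta^2\|\mathcal N_T\|^2/(2\alpha)<1$. This gives admissibility. Openness follows from the standard Gronwall estimate $\|e^{(A+E)t}\|\le\beta e^{-(\alpha-\beta\|E\|)t}$.

Since (3.3) does not involve the input matrix, Lemma 3.2 applies to every choice of $B$ and $\widehat B$. The range of $\mathcal L$ therefore contains all matrices of rank one. So $\mathcal L$ is onto, and hence invertible. ∎

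## 4. $\mathcal H_2$ analysis

### 4.1. The inner product

The output kernels of $\mathcal S$ are

$$
h_C(\omega)=CK(\omega),\qquad h_M(\omega,\omega')=\big[K(\omega)^TM_jK(\omega')\big]_{j=1}^p .
$$

The $\mathcal H_2$ inner product of [3, Definition 4.1] is the inner product of the pairs $(h_C,h_M)$ in $L^2(\Omega;\mathbb R^p)\oplus L^2(\Omega^2;\mathbb R^p)$. The error $\mathcal S-\widehat{\mathcal S}$ has the kernels $(h_C-\widehat h_C,\,h_M-\widehat h_M)$. The following formula is part of [3, Theorem 4.2].

**Lemma 4.1.** *If $\mathcal S$ and $\widehat{\mathcal S}$ are admissible and $X=\int_\Omega K\widehat K^T$, then*

$$
\langle\mathcal S,\widehat{\mathcal S}\rangle_{\mathcal H_2}=\langle CX,\widehat C\rangle_F+\sum_j\langle X^TM_jX,\widehat M_j\rangle_F. \tag{4.1}
$$

*Proof.* Integrate the identities

$$
h_C^T\widehat h_C=\operatorname{tr}\big(CK\widehat K^T\widehat C^T\big),\qquad
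h_M^T\widehat h_M=\sum_j\operatorname{tr}\big(\widehat K(\omega)K(\omega)^TM_jK(\omega')\widehat K(\omega')^T\widehat M_j\big)
$$

over $\Omega$ and $\Omega^2$, respectively. ∎

### 4.2. Bounding the output

The output bounds in [3] rest on Redmann's Gronwall lemma for matrix differential inequalities [9]. We instead read the Volterra series [8] as an inner product, in the spirit of the Fock space framework of Zyla and de Figueiredo [15].

Let $u\in L^2([0,\infty);\mathbb R^m)$. Put $u_k^0=0$ if both $N_k$ and $\widehat N_k$ vanish, and $u_k^0=u_k$ otherwise. This is the function $u^0$ of [3, 9] for the error system. Define

$$
\kappa(u)=\int_0^\infty\|u(s)\|^2\exp\Big(\int_s^\infty\|u^0(\tau)\|^2d\tau\Big)ds .
$$

**Theorem 4.2.** *Let $\mathcal S$ and $\widehat{\mathcal S}$ be admissible, with zero initial states and the same input $u\in L^2$. Then*

$$
\sup_{t\ge0}\|y(t)-\widehat y(t)\|^2\le\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}^2\big(\kappa(u)+\kappa(u)^2\big).
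$$

*Proof.* Fix $t$. For a word $\omega$ of length $i$, put $s_l=t-t_l-\dots-t_i$ and

$$
U(\omega)=u_{k_1}(s_1)\,u^0_{k_2}(s_2)\cdots u^0_{k_i}(s_i),
$$

with $U(\omega)=0$ if $s_1<0$. Integrating over $0\le s_1\le\dots\le s_i\le t$, with $s_1=s$ outermost, gives

$$
\int_\Omega U^2=\sum_{i\ge1}\int_0^t\frac{\|u(s)\|^2}{(i-1)!}\Big(\int_s^t\|u^0(\tau)\|^2d\tau\Big)^{i-1}ds\le\kappa(u).
$$

Iterating the equation $x(t)=\int_0^te^{A(t-s)}\big(Bu(s)+\sum_kN_kx(s)u_k^0(s)\big)ds$ yields the Volterra series $x(t)=\int_\Omega KU$. Indeed, $x$ is bounded and $u$ is integrable on $[0,t]$, so the remainder after $i$ steps is $O(c^i/i!)$ for some $c$. Likewise, $\widehat x(t)=\int_\Omega\widehat KU$. Therefore

$$
y(t)-\widehat y(t)=\int_\Omega(h_C-\widehat h_C)\,U+\iint_{\Omega^2}(h_M-\widehat h_M)(\omega,\omega')\,U(\omega)U(\omega').
$$

The claim is now the Cauchy–Schwarz inequality in $L^2(\Omega)\oplus L^2(\Omega^2)$, summed over the $p$ outputs. ∎

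**Remark 4.3.** The definition of $\kappa$ gives

$$
\kappa(u)\le\min\Big\{e^{\|u^0\|_{L^2}^2}\|u\|_{L^2}^2,\ \ e^{\|u\|_{L^2}^2}-1\Big\}.
$$

The first estimate recovers [3, Corollary 4.8], where $\|u\otimes u\|_{L^2}$ is taken over two time variables and equals $\|u\|_{L^2}^2$. Choosing $\widehat B=0$ and $\widehat N_k=0$ recovers [3, Theorem 4.7]. The second estimate is strictly smaller when $u^0=u\ne0$.

## 5. $\mathcal H_2$ optimality conditions

For any pair of systems for which $\mathcal L$ is invertible, let $\varphi(\mathcal S,\widehat{\mathcal S})$ be the right-hand side of (4.1), with $X$ the solution of (3.1). This function has three properties.

- It equals the $\mathcal H_2$ inner product on admissible pairs, by Lemmas 3.2 and 4.1.
- Its domain is open, and it is smooth there by Cramer's rule.
- It is symmetric, because exchanging the two systems transposes (3.1) and replaces $X$ by $X^T$.

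We write $\nabla_2\varphi$ for its gradient in the second argument.

**Lemma 5.1.** *Suppose that $\mathcal L$ is invertible. Let $X$ solve (3.1), and let $\Pi$ solve*

$$
A^T\Pi+\Pi\widehat A+\sum_kN_k^T\Pi\widehat N_k+2\sum_jM_jX\widehat M_j+C^T\widehat C=0. \tag{5.1}
$$

*Then*

$$
\nabla_2\varphi(\mathcal S,\widehat{\mathcal S})=\big(\Pi^TX,\ \Pi^TB,\ CX,\ (\Pi^TN_kX),\ (X^TM_jX)\big). \tag{5.2}
$$

*Proof.* Keep $\mathcal S$ fixed, and let a prime denote the derivative with respect to $\widehat{\mathcal S}$ in an arbitrary direction. Since $M_j$ and $\widehat M_j$ are symmetric, the product rule gives

$$
\varphi'=\langle CX,\widehat C'\rangle_F+\sum_j\langle X^TM_jX,\widehat M_j'\rangle_F+\Big\langle C^T\widehat C+2\sum_jM_jX\widehat M_j,\ X'\Big\rangle_F .
$$

By (5.1), the last term is $\langle-\mathcal L^*(\Pi),X'\rangle_F=\langle\Pi,-\mathcal L(X')\rangle_F$. Differentiating (3.1) gives

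$$
-\mathcal L(X')=X(\widehat A')^T+B(\widehat B')^T+\sum_kN_kX(\widehat N_k')^T .
$$

So the last term equals

$$
\langle\Pi^TX,\widehat A'\rangle_F+\langle\Pi^TB,\widehat B'\rangle_F+\sum_k\langle\Pi^TN_kX,\widehat N_k'\rangle_F .
$$

Each $X^TM_jX$ is symmetric. Hence the tuple in (5.2) lies in the parameter space and is the gradient. ∎

For the pair $(\widehat{\mathcal S},\widehat{\mathcal S})$, equation (5.1) reads

$$
\widehat A^T\Psi+\Psi\widehat A+\sum_k\widehat N_k^T\Psi\widehat N_k+2\sum_j\widehat M_j\widehat P\widehat M_j+\widehat C^T\widehat C=0. \tag{5.3}
$$

We call $\widehat{\mathcal S}$ *locally $\mathcal H_2$ optimal* if it minimizes $\|\mathcal S-\mathcal T\|_{\mathcal H_2}$ over all $\mathcal T$ in a neighborhood of $\widehat{\mathcal S}$ that consists of admissible systems.

**Theorem 5.2** (cf. [3, Theorem 5.1]). *Let $\mathcal S$ be admissible and let $\widehat{\mathcal S}$ be locally $\mathcal H_2$ optimal in this sense. Suppose that (3.1), (3.2), (5.1) and (5.3) have unique solutions $X$, $\widehat P$, $\Pi$ and $\Psi$. Then, for $k=1,\dots,m$ and $j=1,\dots,p$,*

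$$
\begin{gathered}
\Psi\widehat P=\Pi^TX,\qquad \Psi\widehat B=\Pi^TB,\qquad \widehat C\widehat P=CX,\\
\Psi\widehat N_k\widehat P=\Pi^TN_kX,\qquad \widehat P\widehat M_j\widehat P=X^TM_jX .
\end{gathered}\tag{5.4}
$$

*Proof.* By unique solvability, $\varphi$ is defined near $(\mathcal S,\widehat{\mathcal S})$ and near $(\widehat{\mathcal S},\widehat{\mathcal S})$. For $\mathcal T$ near $\widehat{\mathcal S}$, we thus have

$$
\|\mathcal S-\mathcal T\|_{\mathcal H_2}^2=\|\mathcal S\|_{\mathcal H_2}^2-2\varphi(\mathcal S,\mathcal T)+\varphi(\mathcal T,\mathcal T).
$$

The gradient in $\mathcal T$ vanishes at $\widehat{\mathcal S}$. Since $\varphi$ is symmetric, this means

$$
\nabla_2\varphi(\widehat{\mathcal S},\widehat{\mathcal S})=\nabla_2\varphi(\mathcal S,\widehat{\mathcal S}). \tag{5.5}
$$

Apply Lemma 5.1 to both sides. On the left, $X$ and $\Pi$ become $\widehat P$ and $\Psi$, which are symmetric because their transposes solve the same equations. The five components of (5.5) are then the five equations (5.4). ∎

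**Remark 5.3.** If both systems satisfy (3.3), then Proposition 3.3 supplies all the admissibility and solvability assumptions. Thus (5.4) holds at every local minimizer in the setting of [3]. We do not need minimality of either system, diagonalizability of $\widehat A$, or invertibility of $\widehat P$ or $\Psi$.

The same proof also applies to any local minimizer of the trace expression $\varphi(\mathcal T,\mathcal T)-2\varphi(\mathcal S,\mathcal T)$, which is the problem treated in the proof in [3]. In that formulation, unique solvability is the only assumption.

**Remark 5.4.** For the $\mathcal H_2$ error itself, admissibility of the nearby systems cannot simply be dropped. Take the scalar systems $\mathcal S=(-1,1,1,0,0)$ and $\widehat{\mathcal S}=(-1,0,1,2,0)$. Both are admissible, and all four equations are uniquely solvable. A system near $\widehat{\mathcal S}$ has the same error if its input coefficient is zero, and infinite error otherwise. Nevertheless, $\Psi\widehat B=0$ and $\Pi^TB=\tfrac12$.

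## 6. Conclusion

Under the assumptions of Theorem 5.2, the $\mathcal H_2$ optimality conditions for BQO systems are the components of the single identity (5.5). One differentiation of the Sylvester equation evaluates both of its sides. Collecting the Volterra kernels in one square-integrable function also gives short derivations of that equation, of the inner product formula, and of the output bound for admissible systems.
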